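# Exact Learning Rates of Least-square Regularized Regression without Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the least-square regularized estimator can exceed the range of its labels, and what this costs in learning rates. The kernel is the Matérn kernel of the Sobolev space $H^r(\mathbb R^n)$, and the marginal distribution is arbitrary. For $1<r<3/2$ and labels in $[-1,1]$, every minimizer satisfies $\|f\|_\infty\le C(1+\|f\|_K)^\theta$ with $\theta=(4r-4)/(2r-1)<1$, and this exponent is sharp. As a consequence we find, for every Matérn kernel, the exact worst-case learning rate under polynomial decay of the regularization error. We also determine all exponents $\zeta$ for which the choice $\lambda=m^{-\zeta}$ is universally consistent.

**Short Title:** Regularized Regression without Projection

**Keywords and Phrases:** learning theory, Matérn kernel, projection operator, regularization error, maximum principle.

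**AMS Subject Classification Numbers:** 68T05, 62G08, 46E35.

## §1. Introduction

This paper concerns the size of the least-square regularized estimator and its effect on the error analysis.

Let $X=[0,1]^n$ and let $\rho$ be a probability distribution on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. For $r>n/2$, the *Matérn kernel* is $K(x,x')=k(x-x')$, where $\hat k(\xi)=(1+|\xi|^2)^{-r}$. Its reproducing kernel Hilbert space is $\mathcal H_K=H^r(\mathbb R^n)$, with

$$\langle f,g\rangle_K=(2\pi)^{-n}\int(1+|\xi|^2)^r\hat f(\xi)\overline{\hat g(\xi)}\,d\xi .$$

Given independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and $\lambda>0$, the algorithm returns

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

Restricting the kernel to $X$ gives the same estimator on $X$. Comparison with $f=0$ shows that $\|f_{\mathbf z}\|_K^2\le1/\lambda$. The *regularization error* is

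$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\},$$

and $f_\lambda$ denotes the minimizer.

Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $r$, $n$ and the exponent $\beta$ below. By [2], if $\alpha q>n$, the covering numbers in $C(X)$ of the unit ball of the Sobolev space $W^{\alpha,q}$ satisfy

$$\log\mathcal N(\eta)\le C_{\alpha,q,n}\,\eta^{-n/\alpha},\qquad\eta>0.\tag{1.2}$$

Thus $K$ has polynomial complexity exponent $2p$, where $p:=n/(2r)<1$.

Wu, Ying and Zhou [18] showed that, for suitable $\lambda$, the norm $\|f_{\mathbf z}\|_K$ is essentially bounded by $\sqrt{\mathcal D(\lambda)/\lambda}$. They pass to the uniform norm through

$$\|f\|_\infty\le\sqrt{k(0)}\,\|f\|_K.\tag{1.3}$$

The resulting bound may diverge as $\lambda\to0$. The same step, applied to $f_\lambda$, produces the term $\mathcal D(\lambda)/(m\lambda)$ in their Proposition 2.1. In their Section 7 they suggest applying the projection $\pi_M(f)=\max\{-M,\min\{f,M\}\}$ to the estimator.

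We ask whether this growth is real. *Do minimizers attain the order in (1.3), and what is lost by omitting the projection?* The answer involves an exponent that does not depend on the dimension.

**Definition 1.** *The overshoot exponent of $K$ is*

$$\theta=\begin{cases}0,&r\le1,\\[2pt] \dfrac{4r-4}{2r-1},&1<r<3/2,\\[6pt] 1,&r\ge3/2.\end{cases}$$

*For $R\ge0$, put $\Psi(R)=(1+R)^\theta$ if $r\ne3/2$, and $\Psi(R)=(e^2+R)/\log(e^2+R)$ if $r=3/2$.*

The function $\Psi$ is nondecreasing, and $\Psi(tR)\le t\Psi(R)$ for $t\ge1$.

**Theorem 1.** *For all $\rho$, $\mathbf z$ and $\lambda>0$, both $f=f_{\mathbf z}$ and $f=f_\lambda$ satisfy*

$$\|f\|_\infty^2\le C\,\Psi(\|f\|_K^2).\tag{1.4}$$

*The order is sharp: $\sup_{m,\mathbf z}\|f_{\mathbf z}\|_{C(X)}^2\asymp\Psi(1/\lambda)$ as $\lambda\to0$.*

**Definition 2.** *For $0<\beta\le1$, let $\mathcal P_\beta$ be the set of distributions on $X\times[-1,1]$ with $\mathcal D(t)\le t^\beta$ for all $t>0$.*

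**Theorem 2.** *Let $0<\beta\le1$. As $m\to\infty$,*

$$\inf_{0<\lambda\le1}\ \sup_{\rho\in\mathcal P_\beta}E\|f_{\mathbf z}-f_\rho\|_\rho^2\ \asymp\ m^{-\frac{\beta}{\beta+p}}+\begin{cases}m^{-\frac{\beta}{\beta+(1-\beta)\theta}},&r\ne3/2,\\ (m\log m)^{-\beta},&r=3/2.\end{cases}$$

The first term is the minimax rate, which the projected estimator attains [13, 14]. So the projection can be omitted without loss exactly when $(1-\beta)\theta\le p$. This holds for every $\beta$ exactly when

$$n=1,\quad r\le\frac{5+\sqrt{17}}8,\qquad\text{or}\qquad n=2,\quad r\le\frac{3+\sqrt5}4.$$

**Theorem 3.** *Take $\lambda=m^{-\zeta}$ with $\zeta>0$. Then $E\|f_{\mathbf z}-f_\rho\|_\rho^2\to0$ for every distribution on $X\times[-1,1]$ if and only if*

$$\zeta<2r/n\qquad\text{and}\qquad\zeta\theta\le1.$$

On the line and in the plane, the admissible range of $\zeta$ therefore first widens and then shrinks as the kernel becomes smoother. The main content of the three theorems lies in the range $1<r\le3/2$; the other cases complete the picture. Earlier results are discussed in Section 7.

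Our analysis splits the error according to the height of the estimator. Write $\pi=\pi_2$.

**Proposition 1.1.** *Let $T_0\ge4$ and $\mathcal T=\{2^jT_0:j\ge0\}$. Every measurable $f$ satisfies*

$$\|f-f_\rho\|_\rho^2\le(2T_0+1)^2\|\pi f-f_\rho\|_\rho^2+25\sum_{T\in\mathcal T}T^2\rho_X\{|f|\ge2T\}.\tag{1.5}$$

*Proof.* Where $|f|\le2$, we have $f=\pi f$. Where $2<|f|<2T_0$, we have $|\pi f-f_\rho|\ge1$ and $|f-f_\rho|\le2T_0+1$. Where $2T\le|f|<4T$, we have $|f-f_\rho|\le5T$. □

Sections 2 and 3 give deterministic bounds at each height. Sections 4 and 5 estimate the two parts of (1.5), and Section 6 supplies the lower bounds.

## §2. An Inequality for Compositions

Throughout this section $1<r\le3/2$. Let $w\ge0$ be a smooth function on $\mathbb R$ with $w$ and $w''$ bounded. Set

$$\psi(a)=\int_0^aw,\qquad\mathcal Lw(a)=\int_0^\infty\frac{2w(a)-w(a+t)-w(a-t)}{t^{2r-1}}\,dt.$$

The operator $\mathcal L$ is a positive multiple of the fractional Laplacian $(-d^2/da^2)^{r-1}$.

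We need a lower bound for $\langle g,\psi(g)\rangle_K$. For $r\le1$ this is the role of the Stroock–Varopoulos inequality [16], whose proof depends on the Markov property. For $r>1$ we count crossings between levels instead. Related estimates of nonlocal level interactions by gradient integrals appear in [11].

**Lemma 2.1.** *Let $g\in C_c^\infty(\mathbb R)$, write $\Delta_hg(x)=g(x+h)-g(x)$, and put*

$$I(h)=\int_{\mathbb R}\big\{h^2w(g)(g')^2-\Delta_hg\;\Delta_h(\psi\circ g)\big\}\,dx.$$

*Then*

$$\int_0^\infty I(h)\frac{dh}{h^{1+2r}}\ge\frac1{2r(2r-1)^2}\int_{\mathbb R}|g'|^{2r}\,(\mathcal Lw)(g)\,dx.$$

*Proof.* For $a<b$, let $\mu_h(a,b)$ be the measure of the set of $x$ such that $[a,b]$ lies between $g(x)$ and $g(x+h)$. For $A<B$,

$$(B-A)(\psi(B)-\psi(A))=\iint_{A<a<b<B}(w(a)+w(b))\,da\,db.$$

Hence

$$\int\Delta_hg\;\Delta_h(\psi\circ g)\,dx=\iint_{a<b}(w(a)+w(b))\,\mu_h(a,b)\,da\,db.\tag{2.1}$$

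Call a bounded component $J$ of $\{a<g<b\}$ a *crossing* if $g$ equals $a$ at one endpoint and $b$ at the other. If $x$ is counted by $\mu_h(a,b)$, then $[x,x+h]$ contains a crossing. Each crossing has $\int_J|g'|\ge b-a$. Therefore

$$\mu_h(a,b)\le\sum_J(h-|J|)_+\le\int_{\{a<g<b\}}\Big(\frac{h|g'(x)|}{b-a}-1\Big)_+dx.$$

Define $\gamma(t,v)=\int_t^\infty(v/u-1)_+\,du$. Since $w\ge0$, the right side of (2.1) is at most

$$\int_{\mathbb R}\int_0^\infty\big(w(g+t)+w(g-t)\big)\,\gamma(t,h|g'|)\,dt\,dx.$$

Also $2\int_0^\infty\gamma(t,v)\,dt=2\int_0^v(v-u)\,du=v^2$. It follows that

$$I(h)\ge\int_{\mathbb R}\int_0^\infty\big(2w(g)-w(g+t)-w(g-t)\big)\,\gamma(t,h|g'|)\,dt\,dx.$$

Now integrate in $h$, using

$$\int_0^\infty\gamma(t,hv)\frac{dh}{h^{1+2r}}=\frac{v^{2r}\,t^{1-2r}}{2r(2r-1)^2}.$$

Fubini's theorem applies because the second difference of $w$ is $O(\min\{1,t^2\})$. □

Since $r>n/2$, the space $H^r$ embeds in $C_0(\mathbb R^n)\cap W^{1,2r}(\mathbb R^n)$. Moreover, composition with a smooth function vanishing at $0$ maps bounded subsets of $H^r$ to bounded subsets of $H^r$ (see [12]).

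**Proposition 2.1.** *There is $c>0$, independent of $w$, such that every $g\in\mathcal H_K$ satisfies*

$$\langle g,\psi(g)\rangle_K\ge\int g\,\psi(g)\,dx+c\int|\nabla g|^{2r}\,(\mathcal Lw)(g)\,dx.\tag{2.2}$$

*Proof.* First let $g\in C_c^\infty(\mathbb R^n)$. Write $(1+|\xi|^2)^r=|\xi|^{2r}+b(|\xi|^2)$, where $b(\tau)=(1+\tau)^r-\tau^r$.

Apply Lemma 2.1 on every line parallel to a unit vector $e$, and integrate over these lines. By Plancherel's theorem, the left side becomes the pairing of $g$ and $\psi(g)$ with Fourier multiplier

$$\int_0^\infty\big\{h^2(\xi\cdot e)^2-4\sin^2(h\,\xi\cdot e/2)\big\}\frac{dh}{h^{1+2r}}=c_r|\xi\cdot e|^{2r},\qquad 0<c_r<\infty.$$

Averaging over $e$ shows that the multiplier $|\xi|^{2r}$ contributes at least the last term of (2.2).

Next, $b(0)=1$, and $b'(\tau)=r(r-1)\int_0^1(\tau+u)^{r-2}du$ is completely monotone and tends to $0$ at infinity. Bernstein's theorem gives a positive measure $\nu$ with

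$$b(\tau)=1+\int_0^\infty(1-e^{-s\tau})\,d\nu(s).\tag{2.3}$$

If $G_s$ is the heat kernel, the contribution of $b(|\xi|^2)$ is therefore

$$\int g\psi(g)+\frac12\iiint G_s(x-x')\big(g(x)-g(x')\big)\big(\psi(g(x))-\psi(g(x'))\big)\,dx\,dx'\,d\nu(s).\tag{2.4}$$

The triple integral is nonnegative because $\psi$ is nondecreasing.

For general $g$, take $g_j\in C_c^\infty$ converging to $g$ in $H^r$. The convergence also holds uniformly and in $W^{1,2r}$. The functions $\psi(g_j)$ are bounded in $H^r$, so they converge weakly to $\psi(g)$. Both sides of (2.2) pass to the limit. □

## §3. Bounds for the Minimizer

In this section $f$ is $f_\lambda$ for an arbitrary distribution. This includes $f_{\mathbf z}$, which corresponds to the empirical distribution. The minimizer satisfies

$$\lambda\langle f,v\rangle_K=\int(y-f(x))\,v(x)\,d\rho,\qquad v\in\mathcal H_K.\tag{3.1}$$

We estimate its normalized layers

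$$u_T=\min\{1,(|f|/T-1)_+\}$$

in the norm $\|u\|_*=\big(\int|u|^{2r}+|\nabla u|^{2r}\big)^{1/(2r)}$ of $W^{1,2r}(\mathbb R^n)$.

**Proposition 3.1.** *There is a constant $T_0\ge8$ with the following properties.*

*(a) If $1<r<3/2$ and $T\ge T_0$, then*

$$\|u_T\|_*^{2r}\le C\,\|f\|_K^2\,T^{-2/\theta}.$$

*(b) If $r=3/2$, $\Lambda\ge\max\{T_0,\|f\|_\infty\}$ and $\Lambda/\log\Lambda\le T\le\Lambda$, then*

$$\|u_T\|_*^{3}\le C\,\|f\|_K^2\,\frac{\log^2(e\Lambda/T)}{T^2\log\Lambda}.$$

*Proof.* Suppose that $w$ is as in Section 2 and is even, that $0<w\le1$, that $w=1$ on $[-1,1]$, and that $\psi$ maps onto $\mathbb R$. Then $g=\psi^{-1}(f)$ belongs to $\mathcal H_K$. The function $g-f$ vanishes where $|f|\le1$, and $(g-f)f\ge0$. As $|y|\le1$, equation (3.1) gives $\langle f,g-f\rangle_K\le0$. By Proposition 2.1,

$$\|f\|_K^2\ge\int gf\,dx+c\int|\nabla g|^{2r}\,(\mathcal Lw)(g)\,dx.\tag{3.2}$$

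We construct $w$ so that $(\mathcal Lw)(g)$ is nonnegative everywhere and bounded below on the layer $\{T<|f|<2T\}$.

*Construction of the weight.* Let $\Phi(a)=|a|^{2r-3}$ in case (a), and $\Phi(a)=-\log|a|$ in case (b). This is a positive multiple of the fundamental solution of $\mathcal L$. Thus $\mathcal L(\Phi*\chi)=c\chi$ for $\chi\in C_c^\infty(\mathbb R)$.

Fix even probability densities $\chi,\tilde\chi\in C_c^\infty(\mathbb R)$, with $\chi>0$ on $[-1,1]$ and $\tilde\chi=0$ on $[-1,1]$. Write $\chi_S(a)=\chi(a/S)/S$, and similarly for $\tilde\chi$.

In case (a), for $S\ge1$ put $N=1$ and

$$W=\Phi*(\chi_1+\chi_S).$$

Since $\Phi*\chi_S(a)\asymp(S+|a|)^{2r-3}$, we have $W(a)\asymp(1+|a|)^{2r-3}$.

In case (b), for $1\le S\le U$ and $U\ge e$ put $N=\log U$ and

$$W=N^{-1}\big\{C_1+\Phi*(\chi_1+\chi_S-2\tilde\chi_U)\big\}.$$

Here $\Phi*\chi_S(a)=-\log(S+|a|)+O(1)$, and likewise for $\tilde\chi$. A sufficiently large constant $C_1$ therefore gives

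$$W(a)\asymp N^{-1}\Big(1+\log\frac{U+|a|}{1+|a|}\Big).$$

All these comparisons are uniform in $S$ and $U$. In both cases $0<W\le C$, and $W\ge c$ on $[-1,1]$.

Let $\Theta$ be smooth, concave and nondecreasing, with $\Theta(u)=u$ for $u\le1/2$ and $\Theta(u)=1$ for $u\ge3/2$. For a large constant $A$, the function $w=\Theta(AW)$ has all the properties required for (3.2), and $w\asymp W$. Concavity gives, as in [5],

$$\mathcal Lw\ge A\,\Theta'(AW)\,\mathcal LW\ge cN^{-1}\Theta'(AW)\,\chi_S\ge0.\tag{3.3}$$

This holds on $\mathbb R$ in case (a), and on $[-U,U]$ in case (b).

*Choice of $S$ and $U$.* Integration shows that $\psi(a)\asymp aw(a)\asymp\omega(a)$, where

$$\omega(a)=\begin{cases}a^{2r-2}\quad(a\ge1)&\text{in case (a)},\\ N^{-1}a\log(eU/a)\quad(1\le a\le U)&\text{in case (b)}.\end{cases}$$

Fix $C_2\ge1$, independent of $S$ and $U$, with $\psi\ge2\omega/C_2$ on these ranges.

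In case (b), define $U\ge e$ by $U/\log U=C_2\Lambda$. Then $\psi(U)\ge2\Lambda$, so $|g|<U$ and (3.3) holds on the range of $g$.

In both cases define $S$ by $\omega(S)=C_2T$. For large $T_0$ this equation has a solution in the stated range, and $\psi(S)\ge2T$.

For $1\le a\le S$ we have $\omega(a)/\omega(S)\le2(a/S)^{\min\{2r-2,\,1/2\}}$. Hence $|f|>T$ implies $|g|\ge cS$. On the layer, we obtain

$$cS\le|g|\le S,\qquad w(g)\asymp|f|/|g|\asymp T/S.$$

In case (a), $S\asymp T^{1/(2r-2)}$. In case (b), the relation $(S/U)\log(eU/S)=T/\Lambda$ gives $\log(eU/S)\asymp\log(e\Lambda/T)$, so

$$S\asymp\frac{T\log\Lambda}{\log(e\Lambda/T)}.$$

In either case, taking $T_0$ large ensures that $w(g)<1/2$ on the layer. There $\Theta'(AW(g))=1$, and (3.3) gives $(\mathcal Lw)(g)\ge c/(SN)$.

*Conclusion.* Since $\nabla f=w(g)\nabla g$, inequality (3.2) yields

$$\begin{aligned}\|f\|_K^2&\ge cST\,\big|\{|f|>T\}\big|+\frac c{SN}\Big(\frac ST\Big)^{2r}\int_{\{T<|f|<2T\}}|\nabla f|^{2r}\\&\ge c\,\min\{ST,\ S^{2r-1}/N\}\,\|u_T\|_*^{2r}.\end{aligned}$$

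The minimum is comparable to $T^{(2r-1)/(2r-2)}=T^{2/\theta}$ in case (a). It is comparable to $T^2\log\Lambda/\log^2(e\Lambda/T)$ in case (b). □

**Proof of (1.4).** For $r>3/2$, use (1.3).

For $1<r\le3/2$, we may assume that $\Lambda:=\|f\|_\infty\ge2T_0$. The layer $u_{\Lambda/2}$ attains the value $1$. Since $2r>n$, Morrey's inequality gives $\|u_{\Lambda/2}\|_*\ge c$. Proposition 3.1 then bounds $\Lambda^{2/\theta}$ in case (a), and $\Lambda^2\log\Lambda$ in case (b), by $C\|f\|_K^2$.

For $r<1$, the function $(1+\tau)^r$ itself has a representation (2.3). Formula (2.4), with $\psi$ the identity, shows that $\|\pi_1f\|_K\le\|f\|_K$. The same inequality is immediate for $r=1$. By uniqueness of the minimizer, $f=\pi_1f$. □

## §4. Part of the Error Involving the Projection

The first term of (1.5) is handled by standard methods (compare [13]). We also retain the empirical excess

$$\mathcal O_{\mathbf z}=\frac1m\sum_{i=1}^m(|f_{\mathbf z}(x_i)|-2)_+^2,$$

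which is needed in Section 5. Let $P$ and $P_m$ denote integration against $\rho$ and against the empirical distribution. Put

$$g_f(x,y)=(\pi f(x)-y)^2-(f_\rho(x)-y)^2.$$

Then $Pg_f=\|\pi f-f_\rho\|_\rho^2$, $|g_f|\le9$, $Pg_f^2\le25Pg_f$, and $|g_f-g_{f'}|\le6\|f-f'\|_{C(X)}$.

**Lemma 4.1.** *Let $0<\lambda\le1$ and $t\ge1$. With confidence $1-4e^{-t}$, every $f\in\mathcal H_K$ satisfies*

$$Pg_f\le2P_mg_f+\lambda\|f\|_K^2+C(\lambda^{-p}+t)/m.$$

*Proof.* By (1.2), the ball $\{\|f\|_K\le b\}$ contains an $\eta$-net in $C(X)$ whose log-cardinality is at most $H=C(b/\eta)^{2p}$. If $f'$ is a net point within $\eta$ of $f$, then $Pg_f\ge\frac12Pg_{f'}-\eta^2$. Hence

$$Pg_f-2P_mg_f\le\eta^2+\big\{2(P-P_m)g_{f'}-\tfrac12Pg_{f'}\big\}+2(P-P_m)(g_f-g_{f'}).$$

Bernstein's inequality and a union bound show that, with confidence $1-e^{-t}$, the term in braces is at most $C(H+t)/m$ throughout the net.

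By Dudley's entropy bound [15, Corollary 2.2.8], the supremum of the last term has expectation at most

$$Cm^{-1/2}\int_0^\eta(b/u)^p\,du\le C\eta\sqrt{H/m}.$$

By the bounded difference inequality, it exceeds this by more than $C\eta\sqrt{t/m}$ with probability at most $e^{-t}$. Take $\eta^2=c\lambda b^2$ with $c$ small. With confidence $1-2e^{-t}$,

$$\sup_{\|f\|_K\le b}(Pg_f-2P_mg_f)\le\tfrac14\lambda b^2+C(\lambda^{-p}+t)/m.$$

Apply this for every $j\ge0$, with $b_j^2=2^j/(m\lambda)$ and with $t+j$ in place of $t$. The extra term $Cj/m$ is at most $\frac14\lambda b_j^2+C'/m$. For a given $f$, use the least $j$ with $\|f\|_K\le b_j$. □

Define

$$B=\mathcal D(\lambda)+\frac{\lambda^{-p}+\Psi(\mathcal D(\lambda)/\lambda)}m.\tag{4.1}$$

**Proposition 4.1.** *Let $0<\lambda\le1$ and $t\ge1$. With confidence $1-5e^{-t}$,*

$$\|\pi f_{\mathbf z}-f_\rho\|_\rho^2+\mathcal O_{\mathbf z}+\lambda\|f_{\mathbf z}\|_K^2\le CtB.$$

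*Proof.* We follow [18, Proposition 2.1], with (1.4) in place of (1.3). Let $\xi=(f_\lambda(x)-y)^2-(f_\rho(x)-y)^2$ and

$$b=(\|f_\lambda\|_\infty+3)^2\le C\Psi(\mathcal D(\lambda)/\lambda).$$

Then $|\xi|\le b$ and $P\xi^2\le bP\xi$. Bernstein's inequality gives $P_m\xi\le2P\xi+Cbt/m$ with confidence $1-e^{-t}$.

Since $(f-y)^2\ge(\pi f-y)^2+(|f|-2)_+^2$, the definition (1.1) implies

$$P_mg_{f_{\mathbf z}}+\mathcal O_{\mathbf z}+\lambda\|f_{\mathbf z}\|_K^2\le P_m\xi+\lambda\|f_\lambda\|_K^2\le2\mathcal D(\lambda)+Cbt/m.$$

Multiply by $2$ and apply Lemma 4.1. □

## §5. Part of the Error Involving the Overshoot

Multiplying the projected error by $\|f_{\mathbf z}\|_\infty^2$ would be too crude. Instead we use Proposition 3.1 to show that the higher level sets have lower complexity.

Put $\Psi^*=\Psi$ if $\theta\ne p$, and $\Psi^*(R)=(1+R)^p\log(e+R)$ if $\theta=p$.

**Theorem 4.** *Let $\rho$ be any distribution on $X\times[-1,1]$, let $0<\lambda\le1$ and $0<\delta<1$, and define $B$ by (4.1). With confidence $1-\delta$,*

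$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\log^2\Big(\frac2\delta\Big)\Big\{B+\frac{\Psi^*(B/\lambda)}m\Big\}.$$

*Consequently $E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\{B+\Psi^*(B/\lambda)/m\}$.*

The proof uses one more covering argument.

**Lemma 5.1.** *Suppose that the unit ball of a normed space of continuous functions satisfies $\log\mathcal N(\eta)\le C_0\eta^{-s}$ in $C(X)$. For $t\ge1$, with confidence $1-e^{-t}$, every $u$ in the space satisfies*

$$\rho_X\{|u|\ge1\}\le2P_m\{|u|\ge1/2\}+C(\|u\|^s+t)/m,$$

*where $C$ depends only on $C_0$ and $s$.*

*Proof.* For each integer $j\ge1$, cover $\{\|u\|^s\le j\}$ by at most $e^{C_1j}$ uniform balls of radius $1/4$. If $u$ lies in the ball centered at $v$, then on $X$

$$\{|u|\ge1\}\subset\{|v|\ge3/4\}\subset\{|u|\ge1/2\}.$$

For a fixed set $A$, Chernoff's inequality gives $\rho_X(A)\le2P_m(A)+8\tau/m$ with confidence $1-e^{-\tau}$. Apply this to each set $\{|v|\ge3/4\}$ with $\tau=(C_1+1)j+t$, and sum the failure probabilities. □

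**Proof of Theorem 4.** If $r\le1$, then $f_{\mathbf z}=\pi f_{\mathbf z}$ and Proposition 4.1 suffices. Let $r>1$. Take $T_0$ from Proposition 3.1, or $T_0=8$ if $r>3/2$.

Write $f=f_{\mathbf z}$ and $R=\|f\|_K^2$. By (1.4), we can set $\Lambda=C\sqrt{\Psi(R)}$ so that $\Lambda\ge\max\{T_0,\|f\|_\infty\}$.

Apply Lemma 5.1 to $f/(2T)\in\mathcal H_K$, with $s=2p$. If $r\le3/2$, also apply it to $u_T\in W^{1,2r}$, with $s=n=2rp$. With confidence $1-2e^{-t}$, all $T\in\mathcal T$ satisfy

$$\rho_X\{|f|\ge2T\}\le2P_m\{|f|\ge T\}+C(H_T+t)/m.\tag{5.1}$$

Here we may take $H_T=(R/T^2)^p$ or, when $r\le3/2$, $H_T=\|u_T\|_*^{2rp}$. We claim that suitable choices give

$$\sum_{T\in\mathcal T,\ T\le\Lambda}T^2H_T\le C\big(R^p+\Psi^*(R)\big).\tag{5.2}$$

*Case $r>3/2$.* The sum is at most $CR^p\Lambda^{2-2p}\le C\Psi(R)$.

*Case $1<r<3/2$.* Proposition 3.1(a) gives $T^2H_T\le CR^pT^{2-2p/\theta}$. The sum is $O(R^p)$ if $\theta<p$, is $O(\Psi(R))$ if $\theta>p$, and is $O(R^p\log(e+R))$ if $\theta=p$.

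*Case $r=3/2$.* Here $p\le2/3$ and $R\le C\Lambda^2\log\Lambda$. With the first choice of $H_T$, the levels $T<\Lambda/\log\Lambda$ contribute at most $C\Lambda^2(\log\Lambda)^{3p-2}\le C\Lambda^2$. By Proposition 3.1(b), the remaining levels contribute at most

$$C\Lambda^2\sum_{T\in\mathcal T,\ T\le\Lambda}(T/\Lambda)^{2-2p}\log^{2p}(e\Lambda/T)\le C\Lambda^2.$$

This proves (5.2).

The terms with $T>\Lambda$ in (1.5) vanish. Also $\sum_{T\in\mathcal T}T^2P_m\{|f|\ge T\}\le6\,\mathcal O_{\mathbf z}$. Combining (1.5), (5.1), (5.2) and Proposition 4.1, we obtain with confidence $1-7e^{-t}$

$$\|f-f_\rho\|_\rho^2\le CtB+\frac Cm\big(R^p+t\Psi^*(R)\big),\qquad R\le\frac{\min\{1,\,CtB\}}\lambda.$$

Thus $R^p/m\le B$ and $\Psi^*(R)\le Ct\,\Psi^*(B/\lambda)$. Take $t=\log(7/\delta)$. Integration over $\delta$ gives the bound in expectation. □

## §6. Lower Bounds

The first two bounds are the usual bias and variance terms.

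**Lemma 6.1.** *For $0<\lambda\le1$ there is $\rho\in\mathcal P_\beta$ such that $\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\lambda^\beta$ almost surely, for every $m$.*

*Proof.* Fix a nonzero $\eta\in C_c^\infty((0,1)^n)$ with $0\le\eta\le1$. Put $v(x)=\eta(x)\cos(\tau\,e\cdot x)$, where $e$ is a unit vector, $\tau^{2r}=A/\lambda$, and $A$ is a large constant. Then $\|v\|_{L^2}\asymp1$ and $\|v\|_{H^{\pm r}}\le C\tau^{\pm r}$.

Let $\rho_X$ be Lebesgue measure and $y=av(x)$. We have $\mathcal D(t)\le a^2\min\{1,CAt/\lambda\}$, so the choice $a^2=(\lambda/(CA))^\beta$ puts $\rho$ in $\mathcal P_\beta$.

Comparison with $0$ gives $\lambda\|f_{\mathbf z}\|_K^2\le a^2$. Hence $|\int f_{\mathbf z}v|\le Ca/\sqrt A$. For $A$ large, $\int(f_\rho-f_{\mathbf z})v\ge ca$, and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 6.2.** *Let $\rho_X$ be Lebesgue measure, and let $y$ be a uniform random sign independent of $x$. For $0<\lambda\le1$,*

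$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\min\{1,\lambda^{-p}/m\}.$$

*Proof.* Let $v$ be the estimator for the labels $(1,0,\dots,0)$. By linearity and symmetry, the expected error is $mE\|v\|_{L^2(X)}^2$. Equation (3.1) gives

$$a:=v(x_1)=\sum_iv(x_i)^2+m\lambda\|v\|_K^2=\max_{g\ne0}\frac{g(x_1)^2}{\sum_ig(x_i)^2+m\lambda\|g\|_K^2}.\tag{6.1}$$

Put $N=\min\{m,\lambda^{-p}\}$. Choose a smooth $g$ with $0\le g\le1=g(x_1)$, supported in a ball of volume $1/(2N)$, and with $\|g\|_K^2\le CN^{1/p-1}$. With probability at least $1/2$, fewer than $m/N$ of the other inputs lie in this ball. On this event, (6.1) gives $a\ge cN/m$.

On the same event, $\|v\|_K^2\le Ca^2N^{1/p-1}$. If $N=\lambda^{-p}$, this follows from $\|v\|_K^2\le a/(m\lambda)$. If $N=m$, then $g$ interpolates the labels, so $\|v\|_K\le\|g\|_K$, while $a\ge c$.

The Gagliardo–Nirenberg inequality $a\le C\|v\|_{L^2(X)}^{1-p}\|v\|_K^p$ now gives $\|v\|_{L^2(X)}^2\ge ca^2/N\ge cN/m^2$. □

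For the third bound we put opposite labels on two nearby hyperplanes. This forces a large value at a distant point that the sample is likely to miss. Rare inputs of high leverage are a known weakness of least squares; see [17].

**Proposition 6.1.** *Let $r>1$, and let $\rho_0$ be a finitely supported distribution on $X\times[-1,1]$. There are positive constants $c,C,R_0$, depending also on $\rho_0$, with the following property. Suppose that*

$$R\ge R_0,\qquad0<\varepsilon\le1/2,\qquad m\varepsilon\ge R^p,\qquad0<\lambda\le\varepsilon/R.$$

*Then there are a finitely supported distribution $\rho\ge(1-2\varepsilon)\rho_0$ on $X\times[-1,1]$ and a set $A$, with $\rho_X(A)=1/m$ and $f_\rho=0$ on $A$, such that*

$$E\int_Af_{\mathbf z}^2\,d\rho_X\ge c\,\Psi(R)/m.$$

*If $y=0$ under $\rho_0$, then also $\mathcal D(t)\le\min\{\varepsilon,CRt\}$ for all $t>0$.*

*Proof.* Let $X_0$ be the support of the marginal of $\rho_0$. Move the origin to an interior point of $X$ outside $X_0$. Write points as $x=(u,x')\in\mathbb R\times\mathbb R^{n-1}$, and put $\bar x=(-u,x')$. When $n=1$, the variable $x'$ and the sums over it are omitted.

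*An odd kernel expansion.* Take a small closed ball about $0$ inside $X\setminus X_0$. For $a\ne0$ in this ball, the function $\varphi_a=K(a,\cdot)-K(\bar a,\cdot)$ is odd in $u$, and $\partial_u\varphi_a(0)=-2\partial_uk(a)$.

For $x\in X_0$, the function $a\mapsto\varphi_a(x)$ is smooth on the whole ball. In contrast, $\partial_uk$ has no smooth extension across $0$. Otherwise it would be a Schwartz function, although its Fourier transform is $i\xi_1(1+|\xi|^2)^{-r}$. So $\partial_uk$ is not a linear combination of the functions $a\mapsto\varphi_a(x)$, $x\in X_0$.

By linear algebra, some finite combination $\varphi$ of the $\varphi_a$ vanishes on $X_0$ and has $\partial_u\varphi(0)=3/4$. Let $A$ be the finite set of its centers $a,\bar a$. Choose a cube $Q=[-d,d]^n\subset X\setminus(X_0\cup A)$ on which $1/2\le\partial_u\varphi\le1$.

*Two layers of inputs.* Let $V(h)$ be the squared norm of the functional $v\mapsto v(h)-v(-h)$ on $H^r(\mathbb R)$. As $h\to0$,

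$$V(h)=\frac2\pi\int_{\mathbb R}\frac{\sin^2(h\tau)}{(1+\tau^2)^r}\,d\tau\asymp\begin{cases}h^{2r-1},&r<3/2,\\h^2\log(1/h),&r=3/2,\\h^2,&r>3/2.\end{cases}$$

For large $R$, choose $0<h<d/2$ with $V(h)=1/R$. Then

$$h^2R^2\asymp\Psi(R).\tag{6.2}$$

Put $\sigma=1/\lceil R^{1/(2r-1)}\rceil$. Let $G$ consist of the points $(\pm h,x')\in\frac12Q$ with $x'\in\sigma\mathbb Z^{n-1}$. Then $|G|\asymp R^{(n-1)/(2r-1)}$, and this exponent is less than $p$.

Fix a smooth probability density $\chi$ supported in $(-d/2,d/2)^{n-1}$, and define

$$L(g)=\sigma^{n-1}\sum_{x'\in\sigma\mathbb Z^{n-1}}\chi(x')\big(g(h,x')-g(-h,x')\big).$$

We claim that

$$|L(g)|\le CR^{-1/2}\|g\|_K.\tag{6.3}$$

If the Riemann sum is replaced by an integral, this follows from $V(h)=1/R$. To estimate the difference, regard $v=\chi\,g(\pm h,\cdot)$ as a function on the unit torus. The trace theorem gives $\|v\|_{H^{r-1/2}}\le C\|g\|_K$. Since $2r-1>n-1$, its quadrature error is at most

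$$\sum_{0\ne j\in\mathbb Z^{n-1}}|\hat v(j/\sigma)|\le C\sigma^{r-1/2}\|v\|_{H^{r-1/2}}\le CR^{-1/2}\|g\|_K.$$

This proves (6.3).

*The distribution.* Let $\rho_G^\pm$ have uniform marginal on $G$ and labels $y=\pm\varphi(x)/h\in[-1,1]$. Let $\rho_A$ have uniform marginal on $A$ and labels $0$. Set

$$\rho^\pm=(1-\varepsilon-1/m)\rho_0+\varepsilon\rho_G^\pm+\rho_A/m.$$

As $1/m\le\varepsilon$, we have $\rho^\pm\ge(1-2\varepsilon)\rho_0$. Couple the two samples so that only the signs of the labels on $G$ differ.

Consider the event that no input lies in $A$ and every point of $G$ occurs at least $m\varepsilon/(2|G|)$ times. For large $R_0$, its probability is at least

$$(1-1/m)^m-|G|\exp\{-m\varepsilon/(8|G|)\}\ge1/8.$$

On this event the two estimators are $f^0\pm f$, where $f$ is the estimator for the labels $\varphi(x_i)/h$. Let $D$ be the minimum value in (1.1) for these labels. Testing (3.1) with $v=\varphi/h-f$ gives

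$$D=\lambda\langle f,\varphi/h\rangle_K\le\frac{C\lambda}h\max_A|f|.$$

On the other hand, the lower bound on the multiplicities and (6.3) give

$$\tfrac12\le L(\varphi/h)\le|L(\varphi/h-f)|+|L(f)|\le C\sqrt{D/\varepsilon}+C\sqrt{D/(\lambda R)}.$$

Since $\lambda R\le\varepsilon$, we get $D\ge c\lambda R$. Hence $\max_A|f|\ge chR$.

Each point of $A$ has mass $1/(m|A|)$, and $(f^0+f)^2+(f^0-f)^2\ge2f^2$. By (6.2), one of the distributions $\rho^\pm$ satisfies the asserted lower bound.

*The regularization error.* Suppose that $y=0$ under $\rho_0$. Then $\mathcal D(t)\le\|f_\rho\|_\rho^2\le\varepsilon$. A multiple $\vartheta\in H^r(\mathbb R)$ of the representer of $v\mapsto v(h)-v(-h)$ satisfies $\vartheta(\pm h)=\pm1$ and $\|\vartheta\|_{H^r}^2=4R$.

Let $\eta$ be a smooth cutoff supported in $Q$ and equal to $1$ on $\frac12Q$. Up to sign, the function

$$\eta(u,x')\,\vartheta(u)\,\varphi(h,x')/h$$

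equals $f_\rho$ on the support of $\rho_X$. Because $\varphi$ is smooth on $Q$ and odd in $u$, the derivatives of $\varphi(h,\cdot)/h$ are bounded there uniformly in $h$. The displayed function therefore has squared norm at most $CR$, and $\mathcal D(t)\le CRt$. □

**Proof of sharpness in Theorem 1.** The upper bound follows from (1.4) and $\|f_{\mathbf z}\|_K^2\le1/\lambda$. For $r\le1$, a single sample with $y=1$ gives the lower bound. For $r>1$, use Proposition 6.1 with any fixed $\rho_0$, $\varepsilon=1/2$, $R=1/(2\lambda)$ and $m$ large. □

## §7. Deriving Learning Rates

**Proof of Theorem 2.** Put $\lambda_1=m^{-1/(\beta+p)}$. Put $\lambda_2=m^{-1/(\beta+(1-\beta)\theta)}$ if $r\ne3/2$, and $\lambda_2=1/(m\log m)$ if $r=3/2$. The asserted rate is $\lambda_*^\beta$, where $\lambda_*=\max\{\lambda_1,\lambda_2\}$.

For the upper bound take $\lambda=\lambda_*$. Then

$$\lambda^{-p}+\Psi^*(\lambda^{\beta-1})\le Cm\lambda^\beta.$$

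Indeed, if $\beta=1$ or $\theta=p$, the second term is $O(\lambda^{-p})$ and we use $\lambda\ge\lambda_1$. In the other cases we also use $\lambda\ge\lambda_2$ and $\log(1/\lambda)\asymp\log m$. Thus $B\le C\lambda^\beta$ on $\mathcal P_\beta$, and Theorem 4 bounds the expected error by $C\lambda_*^\beta$.

For the lower bound, Lemma 6.1 covers $\lambda\ge\lambda_*$. Suppose that $\lambda<\lambda_*$.

If $(1-\beta)\theta\le p$, then $\lambda_*=\lambda_1$. Lemma 6.2 gives the bound $c\lambda_1^{-p}/m=c\lambda_1^\beta$.

If $(1-\beta)\theta>p$, then $r>1$, $\beta<1$ and $\theta>p$, and $\lambda_*=\lambda_2$ for large $m$. Let $\rho_0$ be a fixed point mass with $y=0$, and let $C\ge1$ be its constant in Proposition 6.1. Take

$$\varepsilon=\lambda_2^\beta,\qquad R=\lambda_2^{\beta-1}/C.$$

Then $\lambda\le\varepsilon/R$ and $m\varepsilon\asymp\Psi(R)$, so $m\varepsilon\ge R^p$ for large $m$. The distribution given by Proposition 6.1 satisfies

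$$\mathcal D(t)\le\varepsilon^{1-\beta}(CRt)^\beta=t^\beta,$$

and its expected error is at least $c\Psi(R)/m\asymp\lambda_2^\beta$. □

**Proof of Theorem 3.** Suppose that $\zeta p<1$ and $\zeta\theta\le1$. If $a_m\to0$, then

$$\Psi(a_m/\lambda)/m\le C\big(1/m+a_m^\theta\,m^{\zeta\theta-1}\big)\to0.$$

The same limit holds for $\Psi^*$, because $\theta=p$ implies $\zeta\theta<1$. Since $\mathcal H_K$ is dense in $L^2_{\rho_X}$, we have $\mathcal D(\lambda)\to0$. Hence $B\to0$, and Theorem 4 gives consistency.

If $\zeta p\ge1$, Lemma 6.2 gives inconsistency.

Finally, let $\zeta p<1<\zeta\theta$, and put $J_m(\rho)=E\|f_{\mathbf z}\|_\rho^2$. For fixed $m$, this functional is continuous in total variation, because $\|f_{\mathbf z}\|_\infty^2\le k(0)/\lambda$.

Given a finitely supported $\rho_0$ and $0<\varepsilon\le1/2$, Proposition 6.1 applies with $R=\varepsilon m^\zeta$ for all large $m$. Moreover $\Psi(R)/m\to\infty$. We can therefore choose inductively integers $m_j\uparrow\infty$ and finitely supported distributions $\rho_j$ with $J_{m_j}(\rho_j)\ge j+1$.

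At step $j$, take $\rho_j$ within $2^{-j}$ of $\rho_{j-1}$ in total variation, and so close that each $J_{m_i}$ with $i<j$ changes by at most $2^{-j}$. The limit $\rho$ satisfies $J_{m_j}(\rho)\ge j$ for all $j$. Since $|f_\rho|\le1$, its expected error is unbounded. □

We now place these results beside earlier work.

For Matérn kernels, the analysis of [18] gives the rate $m^{-\beta\zeta}$ for $\zeta<1/(1+2p)$. The leave-one-out bound of [20] gives universal consistency for $\zeta<1$. Theorem 3 goes beyond $\zeta=1$ for every $r<3/2$ and identifies where consistency ends. The obstruction at $\zeta\ge2r/n$ is the familiar overfitting of noise [4, 7]. The obstruction at $\zeta\theta>1$ comes instead from large values at rarely sampled inputs.

The strongest bounds we know for the unprojected algorithm with arbitrary marginals are those of [6, 9]. They use a source condition slightly stronger than $\mathcal D(t)=O(t^\beta)$. They give $m^{-\beta/(\beta+p)}$ when $\beta+p>1$, and $m^{-\beta}$ up to logarithms otherwise. This corresponds to putting $\theta=1$ in Theorem 2. Our rate is better by a power of $m$ whenever $r<3/2$ and $\beta+p<1$.

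**Example.** Take $n=1$ and $r=5/4$, so that $p=2/5$ and $\theta=2/3$. The earlier bounds establish minimax optimality for $\beta>3/5$. By Theorem 2, it holds exactly for $\beta\ge2/5$. For smaller $\beta$ the exact rate is $m^{-3\beta/(2+\beta)}$, strictly between the earlier bound $m^{-\beta}$ and the minimax rate.

Optimal rates for small $\beta$ are also obtained in [6, 19] under an embedding condition. That condition restricts the marginal; it holds, for instance, when the density is bounded above and below. Similarly, the bounded Lebesgue constants in [8] concern quasi-uniform points. Theorem 1 places no condition on the points.

The value $3/2$ is known in another role: $f\mapsto|f|$ is bounded on $H^r$, $r>0$, precisely when $r<3/2$ [3]. For $1<r<3/2$, however, this map increases the fractional energy of sign-changing functions [10], and the classical maximum principle fails [1]. Inequality (1.4) is a quantitative substitute for that principle.

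## §8. Extensions: Other Losses and Interpolation

For $1<r\le3/2$, the square loss enters Section 3 only through the inequality $\langle f,g-f\rangle_K\le0$. Consider any loss that does not increase when a prediction outside $[-1,1]$ moves toward that interval. The hinge loss and the quantile losses, with labels in $[-1,1]$, are examples.

Since $f$ is bounded and $\psi^{-1}$ is smooth, $|g-f|$ is at most a constant multiple of $(|f|-1)_+$. For small $\tau>0$, the function $f-\tau(g-f)$ therefore lies pointwise between $f$ and $\pi_1f$, and its loss is no larger. If $f$ minimizes the regularized risk, then $\|f-\tau(g-f)\|_K\ge\|f\|_K$. Letting $\tau\to0$ gives the required inequality.

Thus Proposition 3.1 and (1.4) hold for these algorithms too. They also hold for minimum norm interpolation of labels in $[-1,1]$, because $g-f$ then vanishes at the data points.

Two limits of the results should be noted. Proposition 2.1 uses the Matérn inner product itself, and we make no claim for other kernels with an equivalent norm. The lower bound in Theorem 2 concerns deterministic choices of $\lambda$, as in [18], and does not cover choices made from the data.
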